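\documentclass[11pt]{article}
\usepackage[UKenglish]{babel}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\oGr}{\widetilde{\mathrm{Gr}}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{How much branching does a well-conditioned\\ low-rank factorisation require?}
\author{Claude}
\date{Autonomous unpublished manuscript}

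\begin{document}
\maketitle

\begin{abstract}
A low-rank matrix has many factorisations, and algorithms select one by making discrete decisions, such as pivots and signs. The latent condition number of Dewaele and Vannieuwenhoven is a lower bound on the sensitivity of every selection. We determine how much branching is needed to come close to it. For the computation of an orthonormal basis of a $k$-dimensional subspace of $\R^n$, the latent condition number is one. We prove that, with $N\ge Cn^3$ branches, the best Lipschitz constant in the spectral norm that can hold on every branch is of order $\max\{1,\sqrt{k(n-k)/\log N}\}$. The lower bound allows arbitrary branches and selection rules. It follows from a new isoperimetric inequality: a set of subspaces that can be oriented consistently up to gap $\varepsilon$ has measure at most $2\exp(-c\,k(n-k)\varepsilon^2)$. The same law holds for two-factor decompositions of real square matrices with nonzero singular values in $[1,2]$, and a mode-wise version holds for orthogonal Tucker decompositions. In the Frobenius norm we prove weaker lower bounds. They show that $\exp(\Theta(k(n-k)))$ branches are necessary and sufficient to compute bases with any fixed Lipschitz constant of at least $12$.
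\end{abstract}

\section{Introduction}\label{sec:intro}

Many problems in numerical linear algebra have more than one correct answer. Such a problem is a relation $\mathcal P\subseteq\mathcal X\times\mathcal Y$ between two metric spaces. Dewaele and Vannieuwenhoven \cite{DV} measure its sensitivity at $(x_0,y_0)\in\mathcal P$ by the \emph{latent condition number}, the least $\kappa_\star$ such that
\begin{equation}\label{eq:latent}
\min_{y:\,(x,y)\in\mathcal P} d_{\mathcal Y}(y_0,y)\le(\kappa_\star+o(1))\,d_{\mathcal X}(x_0,x)\quad\text{as }x\to x_0 .
\end{equation}
They show that constraints which single out a solution can never bring the condition number below $\kappa_\star$, and they call the constrained problem an \emph{optimal refinement} if it attains $\kappa_\star$. At one given point this is always possible: take the solution closest to $y_0$. An algorithm, however, has to serve all inputs. In practice it chooses among finitely many sets of constraints after looking at the input.
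\begin{itemize}
\item Pivoted LU and QR factorisations choose a permutation and then impose a triangular structure.
\item Interpolative and skeleton decompositions choose a subset of the rows or columns \cite{GTZ,GE}.
\item Procrustes normalisation returns the orthonormal basis closest to a reference basis \cite{TL}. The reference has to be replaced when it is nearly orthogonal to a direction in the subspace.
\end{itemize}
We ask how many choices are needed before the latent condition number describes what an algorithm can achieve. An \emph{$N$-branch solver with constant $\kappa$} consists of sets $A_1,\dots,A_N$ that cover $\mathcal X$ and maps $H_j\colon A_j\to\mathcal Y$ with $(x,H_j(x))\in\mathcal P$ and
\begin{equation}\label{eq:solver}
d_{\mathcal Y}(H_j(x),H_j(x'))\le\kappa\,d_{\mathcal X}(x,x')\qquad\text{for all }x,x'\in A_j .
\end{equation}
Thus, an error bound is required only for inputs that lead to the same decisions. Nothing is assumed about the shape of the sets $A_j$ or the cost of evaluating $H_j$.

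The basic case is the \emph{basis problem}: given a $k$-dimensional subspace $V\subseteq\R^n$, return a matrix $U$ with $U^TU=I_k$ and $\spn U=V$. Its latent condition number equals one, both in the spectral and in the Frobenius norm. Let $\kappa_2(N)$ and $\kappa_F(N)$ be the infima of the constants of its $N$-branch solvers in these two norms. Throughout the paper, $n\ge3$, $1\le k<n$, and
\[
d:=k(n-k)
\]
is the dimension of the input space. We know of three general ways to bound $N$ from below.
\begin{enumerate}
\item Topological complexity \cite{Smale} counts the open sets needed for continuous solution maps. It ignores $\kappa$ and never gives more than $d+1$.
\item Concentration of measure \cite{GM} gives $\log 2N\ge cn/\kappa^2$. This is the correct order for $k=1$.
\item Inequalities between eigenvalues and distances \cite{FT} give $\log 2N\ge c\sqrt d/\kappa$.
\end{enumerate}
For $k=n/2$ and fixed $\kappa$, these require only about $n$ bits of branching, which is less than the information in a permutation. Our main result shows that the true amount is of order $n^2$.

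\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for the real basis problem in the spectral norm,
\[
c\,\max\Bigl\{1,\sqrt{\tfrac{d}{\log N}}\Bigr\}\;\le\;\kappa_2(N)\;\le\;12\,\max\Bigl\{1,\sqrt{\tfrac{d}{\log N}}\Bigr\}.
\]
The lower bound holds for all $N\ge2$ and the upper bound for all $N\ge Cn^3$.
\end{theorem}

For instance, a method that selects $k$ pivots and $k$ signs has at most $(2n)^k$ branches. Whatever it computes afterwards, its constant is at least $c\sqrt{(n-k)/\log n}$ times the latent condition number. The lower bound also concerns almost all inputs, rather than a few difficult ones.

\begin{corollary}\label{cor:tree}
Suppose that a binary decision tree with arbitrary tests solves the basis problem, and that \eqref{eq:solver} holds in the spectral norm with $\kappa\ge1$ at every leaf. Then the inputs on which it makes at most $b$ tests form a fraction at most $2^{b+1}\exp(-cd/\kappa^2)$ of all inputs.
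\end{corollary}

The reason is geometric. Any set of constraints that makes the basis unique breaks down on some ill-posed locus. We show that this locus passes close to nearly every input, and that Procrustes normalisation is essentially the best possible in this respect.

\begin{theorem}\label{thm:locus}
Let $\Sigma$ be a closed set of subspaces outside of which an orthonormal basis can be chosen continuously. For $0<\varepsilon<1$, the probability that a uniformly random subspace has gap more than $\varepsilon$ to $\Sigma$ is at most $2\exp(-cd\varepsilon^2)$. For the ill-posed locus of Procrustes normalisation and $\varepsilon\le1/2$, this probability is at least $\exp(-1-d\varepsilon^2)$.
\end{theorem}

The explicit condition numbers in \cite{DV} are computed in the Frobenius norm. For this norm we obtain the following bounds.

\begin{theorem}\label{thm:frob}
The upper bound of Theorem~\ref{thm:main} also holds for $\kappa_F(N)$. For all $N\ge2$,
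\[
\kappa_F(N)\ge c\,\max\Bigl\{1,\;\Bigl(\frac{d}{\log N}\Bigr)^{1/4},\;\frac{\sqrt d}{\log N}\Bigr\}.
\]
\end{theorem}

Hence, in either norm, coming within a fixed factor $\kappa\ge12$ of the latent condition number takes $\exp(\Theta(d))$ branches. With polynomially many branches, a factor $\sqrt d$ is lost, up to logarithms. Between these two extremes we do not determine the order of $\kappa_F(N)$. All results concern real subspaces.

\subsection{Notation}

We write $\Gr(k,n)$ for the Grassmannian, $\oGr(k,n)$ for its double cover by oriented subspaces, and $\St(n,k)$ for the $n\times k$ matrices with orthonormal columns. The invariant probability measure is $\mu$; for nonmeasurable sets it means outer measure. The orthogonal projector onto $V$ is $P_V$. If $\Theta$ is the diagonal matrix of principal angles between $V$ and $V'$, their distances are
\[
\delta_2(V,V'):=\norm{\sin\Theta}_2=\norm{P_V-P_{V'}}_2,\qquad
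\delta_F(V,V'):=\norm{\sin\Theta}_F=\tfrac1{\sqrt2}\norm{P_V-P_{V'}}_F .
\]
The first of these is the \emph{gap}. Statements about $\delta$ and $\norm{\cdot}$ without a subscript hold in both norms. If $B$ and $B'$ have rank $k$, then
\begin{equation}\label{eq:wedin}
\delta(\spn B,\spn B')\le\norm{B-B'}/\sigma_k(B).
\end{equation}
Conversely, for every orthonormal basis $U$ of $V$ there is an orthonormal basis $U'$ of $V'$ with
\begin{equation}\label{eq:align}
\norm{U-U'}=\norm{2\sin(\Theta/2)}\le\sqrt2\,\delta(V,V').
\end{equation}
These standard facts \cite{SS} give $\kappa_\star=1$ for the basis problem. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\subsection{Summary of contributions and outline}

The main contribution is Theorem~\ref{thm:coherent}, an isoperimetric inequality for oriented subspaces whose exponent has the optimal order. It is proved in Section~\ref{sec:theory}, together with Theorems~\ref{thm:main} and~\ref{thm:locus}. The Frobenius norm is treated in Section~\ref{sec:frob}. In Sections~\ref{sec:twofactor} and~\ref{sec:tucker} we transfer the bounds to the two decomposition problems studied in \cite{DV}. The next section analyses the classical normalisation that supplies all our upper bounds.

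\section{Classic normalisation of a basis}\label{sec:classic}

Fix a reference $Y\in\St(n,k)$. Let $U$ be any orthonormal basis of $V$ and put $\sigma_Y(V):=\sigma_k(U^TY)$. If $\sigma_Y(V)>0$, define $H_Y(V):=UQ$, where $Q$ is the orthogonal polar factor of $U^TY$. This is the unique orthonormal basis of $V$ for which $Y^TH_Y(V)$ is symmetric positive definite. The ill-posed locus of this constraint is $\Sigma_Y:=\{V\mid\sigma_Y(V)=0\}$.

The following facts are essentially known. Perturbation bounds for $H_Y$ are given in \cite{TL}, and the distribution of $\sigma_Y$ is expressed by a hypergeometric function in \cite{AEK}. We derive them in the form that we need.

\begin{proposition}\label{prop:polar}
Let $0<t<1$.
\begin{enumerate}
\item On $\{\sigma_Y\ge t\}$, the map $H_Y$ is $(3/t)$-Lipschitz in both norms.
\item The gap from $V$ to $\Sigma_Y$ is $\sigma_Y(V)$.
\item With independent chi-distributed variables $\chi_k$ and $\chi_{n-k}$,
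\[
\mu\{\sigma_Y\ge t\}=(1-t^2)^{d/2}\;\E\exp(-t\chi_k\chi_{n-k}).
\]
For $t\le1/2$, this is at least $\exp(-1-dt^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \cite{Li}, the polar factors of nonsingular $k\times k$ matrices $M,M'$ satisfy $\norm{Q-Q'}\le2\norm{M-M'}/(\sigma_k(M)+\sigma_k(M'))$. With bases as in \eqref{eq:align}, we get $\norm{UQ-U'Q'}\le\sqrt2(1+1/t)\,\delta(V,V')$. This proves the first item.

If $V'\in\Sigma_Y$, some unit vector $y\in\spn Y$ is orthogonal to $V'$. Then $\sigma_Y(V)\le\norm{P_Vy}\le\delta_2(V,V')$. Equality is attained by rotating one principal vector of $V$.

For the third item, passing to orthogonal complements allows us to assume $n\ge2k$. The squared cosines $y_i$ of the principal angles $\theta_i$ between $V$ and $\spn Y$ have density proportional to $\prod_{i<j}|y_i-y_j|\prod_iy_i^{-1/2}(1-y_i)^{(n-2k-1)/2}$ \cite{AEK}. The substitution $y_i\mapsto t^2+(1-t^2)y_i$ gives
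\[
\mu\{\sigma_Y\ge t\}=(1-t^2)^{d/2}\;\E\prod_i(1+t^2\tan^2\theta_i)^{-1/2}.
\]
The $\tan\theta_i$ are distributed as the singular values of $G_2G_1^{-1}$, where $G_1\in\R^{k\times k}$ and $G_2\in\R^{(n-k)\times k}$ are independent and standard Gaussian. Hence the expectation equals $\E\exp(-t^2\norm{G_2G_1^{-1}g}^2/2)$ for an independent standard Gaussian vector $g$. The norm is distributed as $\chi_k\chi_{n-k}/\chi_1$ with independent factors. The formula now follows from $\E\exp(-b^2/(2\chi_1^2))=e^{-b}$ for $b\ge0$. Finally, Jensen's inequality bounds the expectation from below by $e^{-t\sqrt d}\ge e^{-1-dt^2/4}$, and $(1-t^2)^{d/2}\ge e^{-2dt^2/3}$ for $t\le1/2$.
\end{proof}

\subsection{Related work}

The latent condition number is introduced in \cite{DV} and extended to individual output variables in \cite{Dewaele}. Both theories are local. That a basis cannot be chosen continuously for all inputs is classical; see Byrd and Schnabel \cite{BS} for null spaces and Dym, Lawrence and Siegel \cite{DLS} for canonicalisation under group actions. Smale \cite{Smale} turned obstructions of this kind into lower bounds on branching. Theorem~\ref{thm:main} is a metric counterpart of his approach.

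Demmel \cite{Demmel} and B\"urgisser, Cucker and Lotz \cite{BCL} bound the volume of a tube around an algebraic ill-posed locus from above. Theorem~\ref{thm:locus} bounds it from below, for a locus that need not be algebraic. In this respect it resembles Gromov's waist inequality for spheres \cite{Gromov}, whose case of codimension one corresponds to $k=1$.

Our proof uses the linear programming method of Delsarte and Hoffman; see \cite{Bachoc} for Grassmannian codes and \cite{BDOV} for measurable sets that avoid prescribed distances. The cosine multipliers come from the wave equation method \cite{CGT,FT}. The support property in Lemma~\ref{lem:lp} is a Paley--Wiener theorem for class functions, as in \cite{Gonzalez}; we include the short argument because we need it for a cube. Describing a partition by particles and holes is also standard. The new step is to recover the parity of a highest weight with band-limited functions, in Lemmas~\ref{lem:small} and~\ref{lem:large}.

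\section{Proposed theory of branching}\label{sec:theory}

The lower bound uses only one bit of the computed basis, namely its orientation. If $\delta_2(V,V')<1$, then $\det(B^TB')\ne0$ for all bases $B$ of $V$ and $B'$ of $V'$, and its sign depends only on the orientations.

\begin{definition}
Let $0<\varepsilon<1$. A choice of orientation for every subspace in $A\subseteq\Gr(k,n)$ is \emph{$\varepsilon$-coherent} if $\det(B^TB')>0$ whenever $B$ and $B'$ are positively oriented bases of $V,V'\in A$ with $\delta_2(V,V')\le\varepsilon$.
\end{definition}

\begin{theorem}\label{thm:coherent}
If $A\subseteq\Gr(k,n)$ has an $\varepsilon$-coherent orientation, then
\[
\mu(A)\le2\exp\bigl(-c\,k(n-k)\,\varepsilon^2\bigr).
\]
\end{theorem}

The proof is in Section~\ref{sec:proof}. The link with solvers is the following observation.

\begin{lemma}\label{lem:sign}
If $B,B'\in\R^{n\times k}$ satisfy $\norm{B-B'}_2<\sigma_k(B)$, then $\det(B^TB')>0$.
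\end{lemma}

\begin{proof}
The matrix $(B^TB)^{-1}B^TB'=I+B^\dagger(B'-B)$ is at spectral distance less than one from the identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:tree}]
The constant of any solver satisfies $\kappa\ge1$, by \eqref{eq:wedin}. By Lemma~\ref{lem:sign}, the bases returned on a branch $A_j$ orient it $\varepsilon$-coherently for $\varepsilon=1/(2\kappa)$. Thus
\begin{equation}\label{eq:branch}
\mu(A_j)\le2\exp(-cd/\kappa^2).
\end{equation}
Some branch has $\mu(A_j)\ge1/N$, which gives the lower bound. The corollary follows since a binary tree has at most $2^b$ leaves of depth at most $b$.

For the upper bound, let $t:=\frac14\min\{1,\sqrt{(\log N)/d}\}$, so that $3/t\le6n$. By a volume argument, $\St(n,k)$ has a $t$-net in the spectral norm with at most $(3/t)^{nk}$ elements. Draw $Y_1,\dots,Y_N\in\St(n,k)$ independently and uniformly. By Proposition~\ref{prop:polar}, a fixed element $U$ of the net satisfies $\sigma_k(U^TY_j)\ge2t$ with probability at least $e^{-1-4dt^2}\ge e^{-1}N^{-1/4}$. The probability that some element fails for all $j$ is at most
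\[
\exp\bigl(n^2\log(6n)-N^{3/4}/e\bigr),
\]
which is less than one if $N\ge Cn^3$. Hence the sets $\{\sigma_{Y_j}\ge t\}$ cover $\Gr(k,n)$ for some choice of references. The maps $H_{Y_j}$ form a solver with constant $3/t$ in both norms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:locus}]
Let $H$ be a continuous choice of basis outside $\Sigma$, and let $A$ be the set of subspaces with gap more than $\varepsilon$ to $\Sigma$. Take $V,V'\in A$ with $\delta_2(V,V')\le\varepsilon$. The shortest geodesic $(V_s)$ from $V$ to $V'$ stays within gap $\varepsilon$ of $V$, so it avoids $\Sigma$. The function $\det(H(V)^TH(V_s))$ is continuous, never zero, and initially equal to one. Therefore $H$ orients $A$ $\varepsilon$-coherently, and Theorem~\ref{thm:coherent} applies. The last assertion is Proposition~\ref{prop:polar}.
\end{proof}

\begin{remark}
The proof of \eqref{eq:branch} uses \eqref{eq:solver} only for inputs at distance at most $1/(2\kappa)$. Some such finite range is necessary: a bound on derivatives alone would allow unrelated rules on many small disjoint cells to count as one branch. The argument also applies to a single, arbitrary solution map $H$. The inputs $V_0$ for which $\norm{H(V)-H(V_0)}_2\le\kappa\,\delta_2(V,V_0)$ holds throughout this range have measure at most $2\exp(-cd/\kappa^2)$.
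\end{remark}

\subsection{Proof of Theorem~\ref{thm:coherent}}\label{sec:proof}

We compare the harmonic expansion of the indicator function of $A$ with that of its signed version. One involves only even highest weights and the other only odd ones. Coherence implies that no operator of short range can tell the two apart. We then construct such an operator that recognises the parity of all low weights and is very small on the remaining ones.

\paragraph{Reduction to highest weights.}
The closure in $\oGr(k,n)$ of an $\varepsilon$-coherently oriented set is $(\varepsilon/2)$-coherent. We may therefore assume that the oriented set is closed, and that $\mu(A)>0$. Let $f\colon\oGr(k,n)\to\{-1,0,1\}$ equal $1$ on the chosen orientations, $-1$ on their opposites, and $0$ elsewhere. If $g\in SO(n)$ and $\norm{g-I}_2\le\varepsilon$, then $\delta_2(V,gV)\le\varepsilon$ and $\det(U^TgU)>0$ for an orthonormal basis $U$ of $V$. Hence
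\begin{equation}\label{eq:agree}
f(V)f(gV)=|f(V)|\,|f(gV)|\qquad\text{whenever }\norm{g-I}_2\le\varepsilon .
\end{equation}
This is the only property that we use. It is preserved by taking orthogonal complements, so we assume $n\ge2k$.

We need the following case of the Cartan--Helgason theorem \cite{Helgason,Strichartz}. The irreducible representations of $SO(n)$ in $L^2(\oGr(k,n))$ have highest weights
\[
\lambda=(\lambda_1,\dots,\lambda_k,0,\dots,0),\qquad\lambda_1\ge\dots\ge\lambda_k\ge0,
\]
where $\lambda_1,\dots,\lambda_k$ are integers of the same parity. If $n=2k$, the last entry may also occur with a minus sign; we group these two representations together. Reversal of orientation acts on the component of $\lambda$ by $\sgn\lambda:=(-1)^{\lambda_1}$.

Let $\nu_-(\lambda)$ and $\nu_+(\lambda)$ be the squared norms of the components of $f$ and $|f|$, divided by $\mu(A)$. Then $\nu_-$ is a probability distribution on the odd weights, $\nu_+$ is one on the even weights, and
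\[
\nu_+(0)=\mu(A).
\]
We encode a weight by the set of $k$ distinct nonnegative integers
\[
S_\lambda:=\{\lambda_i+k-i\mid1\le i\le k\},\qquad\text{so that}\quad S_0=\{0,\dots,k-1\}.
\]
Put $a:=n/2-k$ and $z_\ell:=\sqrt{\ell(\ell+2a)}$. The sequence $(z_\ell)$ is increasing, with $z_0=0$ and $z_k=\sqrt d$.

Let $\mathcal B_\eta$ be the space of even entire functions of exponential type at most $\eta$ that are bounded on $\R$. For $p\in\mathcal B_\eta$, set
\[
\Pi_p(\lambda):=\prod_{\ell\in S_\lambda}p(z_\ell).
\]
Let $\mathcal M_\eta$ consist of the functions $\int\Pi_{p_t}\,d\omega(t)$, where $\omega$ is a finite complex measure and $(p_t)$ is a measurable family in $\mathcal B_\eta$ that is uniformly bounded on $\R$. This vector space is closed under complex conjugation, and $\mathcal M_\eta\mathcal M_{\eta'}\subseteq\mathcal M_{\eta+\eta'}$. For $q\in\mathcal B_\eta$ it contains $\sum_{\ell\in S_\lambda}q(z_\ell)$, which is a coefficient of the polynomial $\tau\mapsto\Pi_{1+\tau q}(\lambda)$.

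\begin{lemma}\label{lem:lp}
Let $\eta<\varepsilon$ and $\beta\ge0$. Suppose that a real $K\in\mathcal M_\eta$ satisfies $K(0)\ge1$ and $(\sgn\lambda)K(\lambda)\ge-\beta$ for all $\lambda$. Then $\mu(A)\le2\beta$.
\end{lemma}

\begin{proof}
We show that
\begin{equation}\label{eq:moments}
\sum_\lambda\Pi_p(\lambda)\nu_+(\lambda)=\sum_\lambda\Pi_p(\lambda)\nu_-(\lambda)\qquad\text{for all }p\in\mathcal B_\eta .
\end{equation}
The same identity then holds for $K$. Its left-hand side is at least $\mu(A)-\beta$ and its right-hand side is at most $\beta$, which proves the lemma.

Let $n':=\lfloor n/2\rfloor$ and $\rho:=(n/2-i)_{i=1}^{n'}$. Take an even Schwartz function $\varphi$ whose Fourier transform is supported in $[-\varepsilon,\varepsilon]$, and put $\Phi(x):=\prod_{i=1}^{n'}\varphi(x_i)$. This function is invariant under the Weyl group. Consider the smooth class function
\[
h:=\sum_\lambda(\dim\lambda)\,\Phi(\lambda+\rho)\,\mathrm{ch}_\lambda ,
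\]
where the sum runs over all irreducible characters of $SO(n)$. Let $\varpi(x):=\prod_{\alpha>0}\langle\alpha,x\rangle$ be the product over the positive roots. By Weyl's character and dimension formulas, the value of $h$ at a rotation with angles $\theta\in\R^{n'}$, multiplied by the Weyl denominator, is
\[
\frac1{\varpi(\rho)}\sum_{x\in\rho+\mathbb Z^{n'}}\varpi(x)\Phi(x)\,e^{i\langle x,\theta\rangle}.
\]
The Fourier transform of $\varpi\Phi$ is supported in $[-\varepsilon,\varepsilon]^{n'}$. By Poisson summation, the sum vanishes unless $\theta\in[-\varepsilon,\varepsilon]^{n'}+2\pi\mathbb Z^{n'}$. The Weyl denominator is nonzero on a dense set and $h$ is continuous, so $h(g)=0$ unless $\norm{g-I}_2\le\varepsilon$.

The operator $Tu(V):=\int h(g)u(gV)\,dg$ acts on the component of $\lambda$ as multiplication by $\Phi(\lambda+\rho)$. By \eqref{eq:agree}, we have $\langle Tf,f\rangle=\langle T|f|,|f|\rangle$. That is,
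\begin{equation}\label{eq:Phi}
\sum_\lambda\Phi(\lambda+\rho)\bigl(\nu_+(\lambda)-\nu_-(\lambda)\bigr)=0 .
\end{equation}
This extends to all $\varphi\in\mathcal B_\eta$. Indeed, let $\psi$ be an even Schwartz function with $\psi(0)=1$ and Fourier support in $[-1,1]$. By Bernstein's inequality and the Paley--Wiener theorem, \eqref{eq:Phi} applies to $\varphi(x)\psi(\tau x)$ for $0<\tau<\varepsilon-\eta$. Let $\tau\to0$ and use dominated convergence.

Now take $\varphi(x):=p(\sqrt{x^2-a^2})$, which lies in $\mathcal B_\eta$. The first $k$ coordinates of $\lambda+\rho$ are the numbers $a+\ell$ with $\ell\in S_\lambda$, so
\[
\Phi(\lambda+\rho)=\Pi_p(\lambda)\prod_{i>k}\varphi(\rho_i).
\]
If the last product is nonzero, this gives \eqref{eq:moments}. Otherwise, replace $p$ by $p+\tau$ and let $\tau\to0$.
\end{proof}

It remains to construct $K$. From here on, $0<\eta<1$ and
\[
m:=\eta\sqrt d .
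\]
We will take $K$ to be the product of a function that detects parity and a nonnegative damping factor. For $r>0$, the damping is provided by
\begin{equation}\label{eq:damp}
w_r(z):=\cos^2\Bigl(\frac\eta4\sqrt{z^2-r^2}\Bigr)\in\mathcal B_{\eta/2}.
\end{equation}
For $z\ge r$ it takes values in $[0,1]$, and for $0\le z\le r$ it equals $\cosh^2(\frac\eta4\sqrt{r^2-z^2})$.

We begin with the range $m\le k$. Call the elements of $S_0\setminus S_\lambda$ \emph{holes} and those of $S_\lambda\setminus S_0$ \emph{particles}; they are equal in number. Parity can be read off from the number of holes below any element of $S_\lambda\cap S_0$. A function of type $\eta$ can count the holes below a threshold if there are none within distance about $1/\eta$ of it. When there are far fewer than $m$ holes, most thresholds have this property. When there are more, each of them contributes a damping factor $e^{-cm}$. This is the source of the exponent $m^2$.

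\begin{lemma}\label{lem:small}
There is an absolute constant $m_0\ge8$ such that, if $m_0\le m\le k$, some real $K\in\mathcal M_\eta$ satisfies $K(0)=1$ and $(\sgn\lambda)K(\lambda)\ge-e^{-cm^2}$ for all $\lambda$.
\end{lemma}

\begin{proof}
Put $Z:=\sqrt d$ and define
\[
e(z):=\min\{1,|z^2/d-1|\},\qquad\mathcal E=\mathcal E(\lambda):=\sum_{\text{holes and particles }\ell}e(z_\ell).
\]
Holes have $z_\ell<Z$ and particles have $z_\ell\ge Z$.

\emph{Step 1: damping.} Let $w:=w_r$ with $r^2=2d$. For $0\le z\le r$, we have $\log w(z)=2\log\cosh(m\sqrt u/4)$, where $u=2-z^2/d\in[0,2]$. The derivative with respect to $u$ is $m\tanh(m\sqrt u/4)/(4\sqrt u)$. It is decreasing and at least $m/8$ at $u=2$. Since also $0\le w(z)\le w(r)$ for $z\ge r$, it follows that
\[
w(z)\ge w(Z)\exp(m\,e(z)/8)\quad(0\le z\le Z),\qquad w(z)\le w(Z)\exp(-m\,e(z)/8)\quad(z\ge Z).
\]
Therefore
\begin{equation}\label{eq:damping}
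0\le\Pi_w(\lambda)/\Pi_w(0)\le\exp(-m\mathcal E/8).
\end{equation}

\emph{Step 2: a band-limited change of sign.} Let $\phi$ be the probability density on $\R$ proportional to $(\sin(\eta z/24)/z)^4$. It lies in $\mathcal B_{\eta/6}$ and satisfies $\phi(z)\le C\eta(1+\eta|z|)^{-4}$. For $t\in[Z/4,Z/2]$, put
\[
s_t:=1-2\,(\mathbf 1_{[-t,t]}*\phi)\in\mathcal B_{\eta/6}.
\]
On $\R$, this function takes values in $[-1,1]$. For $z\ge0$,
\begin{equation}\label{eq:step}
|s_t(z)-\operatorname{sign}(z-t)|\le\frac{C}{(1+\eta|z-t|)^3},\qquad|s_t'(z)|\le\frac{C\eta}{(1+\eta|z-t|)^4}.
\end{equation}
The holes will appear in a denominator, so we must pass from $1$ to $-1$ without entering the unit disc. To this end, let
\[
\gamma(s):=\tfrac12(3s-s^3)+i(1-s^2),\qquad\text{so that}\quad|\gamma(s)|^2=1+\tfrac14s^2(1-s^2)^2\quad(s\in\R).
\]
For $s\in[-1,1]$, this curve lies in the closed upper half-plane. It has a smooth logarithm $\Lambda$ there, with $\Lambda(1)=0$, $\Lambda(-1)=i\pi$ and $\re\Lambda\ge0$. Define
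\[
p_t:=\gamma\circ s_t\in\mathcal B_{\eta/2},\qquad g_t(z):=\Lambda(s_t(z))-\Lambda(s_t(Z)).
\]
For $z\ge3Z/4$, the two bounds in \eqref{eq:step} give
\begin{equation}\label{eq:far}
|g_t(z)|\le Cm^{-3}\min\{1,|z/Z-1|\}\le Cm^{-3}e(z).
\end{equation}
For $0\le z<3Z/4$, we have $e(z)\ge7/16$ and
\begin{equation}\label{eq:near}
\re g_t(z)\ge-Cm^{-3},\qquad|g_t(z)-i\pi\mathbf 1_{z<t}|\le\frac C{(1+\eta|z-t|)^3}+Cm^{-3}.
\end{equation}
Because there are as many holes as particles,
\[
\frac{\Pi_{p_t}(\lambda)}{\Pi_{p_t}(0)}=\exp G_t,\qquad G_t:=\sum_{\text{particles }\ell}g_t(z_\ell)-\sum_{\text{holes }\ell}g_t(z_\ell).
\]
Let $h_t$ be the number of holes with $z_\ell<t$, and write $\E_t$ for the average over $t\in[Z/4,Z/2]$. Note that $\E_t(1+\eta|z-t|)^{-3}\le C/m$. Summing \eqref{eq:far} and \eqref{eq:near} over the holes and particles yields
\begin{equation}\label{eq:G}
\re G_t\le C\mathcal E/m^3\quad\text{for every }t,\qquad\E_t|G_t+i\pi h_t|\le C\mathcal E/m .
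\end{equation}

\emph{Step 3: counting holes gives the parity.} Given $t$, let $j$ be the least index with $z_j\ge t$. Then $1\le j\le k$ and $z_j^2-z_{j-1}^2\le n\le2d/k$. Since $k\ge8$, we get $z_j^2\le d/2$. Thus $j\in S_0$ and $e(z_j)\ge1/2$.

If $j\in S_\lambda$, say $j=\lambda_i+k-i$, then exactly $k-i$ elements of $S_\lambda$ lie below $j$. Hence $h_t=\lambda_i$ and $(-1)^{h_t}=\sgn\lambda$. Otherwise, $j$ is one of at most $2\mathcal E$ holes with $e(z_j)\ge1/2$. Each such $j$ arises only for $t\in(z_{j-1},z_j]$, an interval of length at most $(2d/k)/(Z/4)=8Z/k$. Consequently, using $m\le k$,
\begin{equation}\label{eq:parity}
\E_t|(-1)^{h_t}-\sgn\lambda|\le128\,\mathcal E/m .
\end{equation}

\emph{Step 4: conclusion.} Let
\[
Q(\lambda):=\re\E_t\frac{\Pi_{p_t}(\lambda)}{\Pi_{p_t}(0)},\qquad K(\lambda):=Q(\lambda)\frac{\Pi_w(\lambda)}{\Pi_w(0)} .
\]
Then $K\in\mathcal M_\eta$ and $K(0)=1$. Suppose that $\mathcal E\le m$. The inequality $|\exp\zeta-1|\le|\zeta|\max\{1,\exp\re\zeta\}$, together with \eqref{eq:G} and \eqref{eq:parity}, gives
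\[
|Q(\lambda)-\sgn\lambda|\le C_0\mathcal E/m
\]
for an absolute $C_0\ge1$. Hence $(\sgn\lambda)K(\lambda)\ge0$ if $\mathcal E\le m/C_0$. If $\mathcal E>m/C_0$ and $m_0$ is large enough, then \eqref{eq:damping} and \eqref{eq:G} give
\[
|K(\lambda)|\le\exp\bigl(C\mathcal E/m^3-m\mathcal E/8\bigr)\le\exp\bigl(-m^2/(16C_0)\bigr).\qedhere
\]
\end{proof}

If $m$ is much larger than $k$, functions of type $\eta$ can distinguish consecutive points $z_\ell$ far beyond $\ell=k$. In this range we read the parity from the smallest element of $S_\lambda$.

\begin{lemma}\label{lem:large}
There is an absolute constant $C_1\ge2$ such that, if $m\ge C_1k$, some real $K\in\mathcal M_\eta$ satisfies $K(0)\ge1$ and $(\sgn\lambda)K(\lambda)\ge-6e^{-cm^2}$ for all $\lambda$.
\end{lemma}

\begin{proof}
Put $J:=n\eta^2$. Then $n\ge J\ge m^2/k\ge C_1^2k$. In particular $a\ge n/4$, and we can make $J$ as large as needed by the choice of $C_1$. The even function
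\[
F(z):=\exp\Bigl(i\pi\bigl(\sqrt{z^2+a^2}-a\bigr)-z^2/n\Bigr)
\]
is holomorphic for $|\im z|<a$ and satisfies $F(z_\ell)=(-1)^\ell e^{-z_\ell^2/n}$.

We first show that $F$ is nearly band-limited. For $z=x+iy$ with $|y|\le a/2$, we have $\re\sqrt{z^2+a^2}\ge\sqrt3a/2$ and hence $|\im\sqrt{z^2+a^2}|\le5|xy|/n$. Therefore
\[
|F(x+iy)|\le\exp\bigl((16|xy|-x^2+y^2)/n\bigr)\le\exp\bigl((129y^2-x^2/2)/n\bigr).
\]
Shifting the contour by $y=n\eta/1000$ gives $|\widehat F(\xi)|\le\sqrt{2\pi n}\,\exp(129y^2/n-y|\xi|)$. It follows that
\[
\int_{|\xi|>\eta/2}|\widehat F(\xi)|\,d\xi\le CJ^{-1/2}e^{-2c_1J},\qquad c_1:=10^{-4}.
\]
Discarding these frequencies and taking the real part, we obtain a function $q\in\mathcal B_{\eta/2}$ that is real on $\R$ and satisfies $|q(z_\ell)-F(z_\ell)|\le e^{-2c_1J}$ for all $\ell$.

Let $Q(\lambda):=\sum_{\ell\in S_\lambda}q(z_\ell)$. In increasing order, the elements of $S_\lambda$ start at $\lambda_k$ and alternate in parity. Moreover, $z_{\ell+1}^2-z_\ell^2\ge2a\ge n/2$. The bounds for alternating sums give
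\[
(1-e^{-1/2})\exp(-z_{\lambda_k}^2/n)\le(\sgn\lambda)\sum_{\ell\in S_\lambda}F(z_\ell)\le1 .
\]
The sum differs from $Q(\lambda)$ by at most $ke^{-2c_1J}\le Je^{-2c_1J}\le e^{-c_1J}/20$. With $r^2:=c_1nJ$, we conclude that $Q(0)\ge1/3$, that $|Q|\le2$, and that $(\sgn\lambda)Q(\lambda)\ge0$ whenever $z_{\lambda_k}\le r$.

Set $K:=3Q\,\Pi_{w_r}/\Pi_{w_r}(0)\in\mathcal M_\eta$. Only the weights with $z_{\lambda_k}>r$ remain to be checked, and for these $0\le\Pi_{w_r}(\lambda)\le1$. For $\ell\in S_0$, we have $z_\ell^2\le nk\le r^2/2$ if $C_1$ is large. Since $\eta r=\sqrt{c_1}J$, \eqref{eq:damp} gives $w_r(z_\ell)\ge e^{cJ}$. Thus $|K(\lambda)|\le6e^{-ckJ}\le6e^{-cm^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coherent}]
Take $\eta:=\varepsilon/2$. If $m\le C_1m_0$, the claimed bound exceeds one for small $c$, so assume $m>C_1m_0$. If $m\le k$ or $m\ge C_1k$, combine Lemma~\ref{lem:lp} with Lemma~\ref{lem:small} or Lemma~\ref{lem:large}, respectively. In the remaining case, replace $\eta$ by $\eta/C_1$, after which Lemma~\ref{lem:small} applies. In all cases $\mu(A)\le12\exp(-cd\varepsilon^2)$. Since $\mu(A)\le\mu(A)^{1/4}$, the factor $12$ can be replaced by $2$ at the expense of dividing $c$ by four.
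\end{proof}

\section{Branching in the Frobenius norm}\label{sec:frob}

A Lipschitz bound in the Frobenius norm does not give coherence at a comparable gap, so a separate argument is needed. We equip both Grassmannians with the Riemannian metric in which nearby subspaces are at distance $\norm\Theta_F$. Its Ricci curvature is $n-2$. For $n\ge2k$, the eigenvalue of the Laplacian $\Delta$ on the component of $\lambda$ is
\[
\norm{\lambda+\rho}^2-\norm\rho^2=\sum_{\ell\in S_\lambda}z_\ell^2-\sum_{\ell\in S_0}z_\ell^2 .
\]
If $\lambda$ is odd, then $0\notin S_\lambda$. Using orthogonal complements when $n<2k$, we obtain for all $k$ that
\begin{equation}\label{eq:gap}
\Delta\ge d\quad\text{on the odd functions on }\oGr(k,n).
\end{equation}
The additional summand $\R^j$ in the next statement is needed only in Section~\ref{sec:tucker}.

\begin{proposition}\label{prop:frob}
Let $0\le j\le n$, $\kappa\ge1$ and $A\subseteq\Gr(k,n)$. Suppose that $H\colon A\to\St(n+j,k+j)$ is $\kappa$-Lipschitz in the Frobenius norm and that $\spn H(V)=V\oplus\R^j$. Then
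\[
\mu(A)\le4\exp\bigl(-\sqrt d/(2\kappa)\bigr)\qquad\text{and}\qquad\mu(A)\le\exp(-cd/\kappa^4).
\]
\end{proposition}

\begin{proof}
Since $H$ extends to the closure, we may assume that $A$ is closed and that $\mu(A)>0$.

The first bound is an application of the method of \cite{FT}. The basis $H(V)$ orients $V\oplus\R^j$ and hence $V$. Define $f$ from this orientation as in Section~\ref{sec:proof}. By Lemma~\ref{lem:sign}, the sets $\{f=1\}$ and $\{f=-1\}$ are at Riemannian distance at least $1/\kappa$. With $\eta:=1/(2\kappa)$, the operator
\[
T:=\tfrac12\bigl(I+\cos(\eta\sqrt{\Delta-d})\bigr)
\]
enlarges supports by at most $\eta$, by finite propagation speed \cite{CGT}. It is positive semidefinite, and by \eqref{eq:gap} it is at most the identity on odd functions. Hence
\[
\cosh^2(\eta\sqrt d/2)\,\mu(A)^2\le\langle T|f|,|f|\rangle=\langle Tf,f\rangle\le\mu(A).
\]

For the second bound, we show that a Lipschitz extension of $H$ has many small singular values at a typical point. By Kirszbraun's theorem, $H$ extends to a $\kappa$-Lipschitz matrix-valued map on $\Gr(k,n)$. After projecting onto the convex set $\{\norm\cdot_2\le1\}$, we may assume that $\norm H_2\le1$. Let $P$ be the projector onto $V\oplus\R^j$ and put $B:=PH$. This map is $3\kappa$-Lipschitz and equals $H$ on $A$. Let $q(V)$ be the number of singular values of $B(V)$ below $1/2$. On $A$, all $k+j$ singular values are one, so Mirsky's inequality \cite{SS} gives
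\begin{equation}\label{eq:q}
q(V)\le36\,\kappa^2\,\delta_F(V,A)^2 .
\end{equation}

With $\psi(x):=\max\{1-4x,0\}$, define
\[
M(V):=\begin{bmatrix}\psi(BB^T)P\\ B^T\end{bmatrix},\qquad W(V):=\spn M(V)\subseteq\R^{n+j}\oplus\R^{k+j}.
\]
Since $\psi(x)^2+x\ge1/8$ for $x\ge0$, the matrix $M$ maps $V\oplus\R^j$ isomorphically onto $W$ and its nonzero singular values are at least $1/3$. A Lipschitz function on $\R$ acts on symmetric matrices with the same constant in the Frobenius norm. Thus $M$ is $C\kappa$-Lipschitz, and by \eqref{eq:wedin} so is $W$. An orientation of $V$ induces one of $W(V)$ through $M$. The unit Pl\"ucker vector $\Psi$ of $W$ is therefore an odd Lipschitz function on $\oGr(k,n)$. The Pl\"ucker embedding is a local isometry, so \eqref{eq:gap} gives
\begin{equation}\label{eq:energy}
d\le\int\norm{D\Psi}_F^2\,d\mu=\int\norm{DW}_F^2\,d\mu .
\end{equation}

If $Bu=\sigma v$ is a singular pair with $\sigma\ge1/2$, then $Mv=(0,\sigma u)$. Hence $W$ meets the fixed space $W_0:=0\oplus\R^{k+j}$ in codimension at most $q$, and $P_W-P_{W_0}$ has rank at most $2q$. Consider the set on which this rank has a given value. Almost every point of it is a density point at which $P_W$ is differentiable. There, the differential takes values in the tangent space to the manifold of matrices of that rank, whose dimension is at most $Cnq$. It follows that $\norm{DW}_F^2\le C\kappa^2nq$ almost everywhere. Together with \eqref{eq:q} and \eqref{eq:energy}, this gives
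\[
d\le C\kappa^4n\int\delta_F(V,A)^2\,d\mu .
\]
On a compact manifold with Ricci curvature at least $n-2$, the squared quadratic transport distance from $\mu$ to another probability measure is at most $2/(n-2)$ times the relative entropy of the latter \cite{OV}. Applying this to $\mu$ conditioned on $A$ bounds the last integral by $2\log(1/\mu(A))/(n-2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frob}]
Apply Proposition~\ref{prop:frob} with $j=0$ to a branch of measure at least $1/N$. The solver constructed in the proof of Theorem~\ref{thm:main} gives the upper bound.
\end{proof}

\section{Branching for two-factor matrix decompositions}\label{sec:twofactor}

Let $\mathcal X$ be the set of real $n\times n$ matrices of rank $k$ whose nonzero singular values lie in $[1,2]$. The problem is to find $L\in\R^{n\times k}$ and $R\in\R^{k\times n}$ with $X=LR$. By \cite[Corollary~5.4]{DV}, every such $X$ has a factorisation whose latent condition number in the Frobenius norm is $\sigma_k(X)^{-1/2}\le1$. No orthogonality is imposed on the factors, but this additional freedom does not reduce the branching.

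\begin{proposition}
Measure input errors by $\norm{X-X'}$ and output errors by $\norm{L-L'}+\norm{R-R'}$. Up to absolute constants, the best constant of an $N$-branch solver on $\mathcal X$ obeys the bounds of Theorem~\ref{thm:main} in the spectral norm and those of Theorem~\ref{thm:frob} in the Frobenius norm.
\end{proposition}

\begin{proof}
Given a solver $(H_j)$ for the basis problem with constant $\kappa\ge1$, return $L:=H_j(\spn X)$ and $R:=L^TX$. By \eqref{eq:wedin}, this solver has constant at most $4\kappa$.

Conversely, restrict a solver with constant $\kappa$ to the inputs $P_V$. If $LR=P_V$ and $U$ is an orthonormal basis of $V$, then $L=UM$ and $R=M^{-1}U^T$ for an invertible $M$. The matrix
\[
B:=L+R^T=U(M+M^{-T})
\]
spans $V$ and has singular values $\sigma_i(M)+\sigma_i(M)^{-1}\ge2$. On each branch, $\norm{B-B'}\le\kappa\norm{P_V-P_{V'}}$; in particular $\kappa\ge1$ by \eqref{eq:wedin}. In the spectral norm, Lemma~\ref{lem:sign} shows that $B$ orients each branch $(1/(2\kappa))$-coherently, so \eqref{eq:branch} holds. In the Frobenius norm, the polar factor of $B$ is its projection onto the convex set $\{\norm\cdot_2\le1\}$. It is therefore a $\sqrt2\kappa$-Lipschitz orthonormal basis of $V$, and Proposition~\ref{prop:frob} applies.
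\end{proof}

\section{Branching for orthogonal Tucker decompositions}\label{sec:tucker}

Let $D\ge2$ and $n\ge2k$. Let $\mathcal X$ be the set of tensors $T\in(\R^n)^{\otimes D}$ of multilinear rank $(k,\dots,k)$ whose flattenings satisfy $\sigma_k(T_{(i)})\ge1$ for all $i$. The problem is to write
\[
T=(U_1\otimes\dots\otimes U_D)S\qquad\text{with }U_i\in\St(n,k).
\]
By \cite[Proposition~6.2]{DV}, its latent condition number in the absolute Frobenius metric is one everywhere on $\mathcal X$. The core $S$ is determined by $T$ and the factors. We say that a solver has \emph{mode-wise constant} $\kappa$ if, on each branch,
\[
\norm{U_i-U_i'}\le\kappa\,\norm{T_{(i)}-T'_{(i)}}\qquad\text{for }i=1,\dots,D .
\]
In the Frobenius norm this is weaker than a Lipschitz bound for the whole decomposition, so the lower bounds below also apply to the latter.

\begin{proposition}
Up to constants depending only on $D$, the best mode-wise constant of an $N$-branch solver on $\mathcal X$ obeys the bounds of Theorem~\ref{thm:main} in the spectral norm and those of Theorem~\ref{thm:frob} in the Frobenius norm. The lower bounds hold for $N\ge2$ and the upper bounds for $N\ge(Cn^3)^D$.
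\end{proposition}

\begin{proof}
For the upper bounds, apply a basis solver with $\lfloor N^{1/D}\rfloor$ branches to each $\spn T_{(i)}$ and use \eqref{eq:wedin}.

If $D=2$ or $k=1$, the lower bounds follow by restricting to the inputs $P_V\otimes e_1\otimes\dots\otimes e_1$, for which $U_1$ is an orthonormal basis of $V$. Otherwise, put $k':=\lfloor k/2\rfloor$ and $j:=k-k'$. In the format $j\times j\times(k-1)\times\dots\times(k-1)$, each dimension is at most the product of the others. A generic tensor $T_0$ of this format therefore has full multilinear rank. Scale it so that all singular values of its flattenings are at least one.

For $V\in\Gr(k',n-j)$, view $P_V$ as a tensor of format $(n-j)\times(n-j)\times1\times\dots\times1$. Let $T(V)$ be its direct sum with $T_0$, padded with zeros. The nonzero singular values of each flattening are those of the two summands, so $T(V)\in\mathcal X$. Moreover,
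\[
\spn T(V)_{(1)}=V\oplus\R^j,\qquad\norm{T(V)_{(1)}-T(V')_{(1)}}=\norm{P_V-P_{V'}} .
\]
On each branch, $U_1$ is thus a $\sqrt2\kappa$-Lipschitz orthonormal basis of $V\oplus\R^j$, and $\sqrt2\kappa\ge1$ by \eqref{eq:wedin}. In the spectral norm, Lemma~\ref{lem:sign} shows that the induced orientation of $V$ is $(1/(2\kappa))$-coherent, and we apply Theorem~\ref{thm:coherent}. In the Frobenius norm, we apply Proposition~\ref{prop:frob}. The claims follow because $\Gr(k',n-j)$ has dimension $k'(n-k)\ge d/3$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AEK}
P.-A. Absil, A.~Edelman, and P.~Koev.
On the largest principal angle between random subspaces.
\emph{Linear Algebra and its Applications}, 414:288--294, 2006.

\bibitem{Bachoc}
C.~Bachoc.
Linear programming bounds for codes in Grassmannian spaces.
\emph{IEEE Transactions on Information Theory}, 52:2111--2125, 2006.

\bibitem{BDOV}
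C.~Bachoc, E.~DeCorte, F.~M. de~Oliveira~Filho, and F.~Vallentin.
Spectral bounds for the independence ratio and the chromatic number of an operator.
\emph{Israel Journal of Mathematics}, 202:227--254, 2014.

\bibitem{BCL}
P.~B\"urgisser, F.~Cucker, and M.~Lotz.
The probability that a slightly perturbed numerical analysis problem is difficult.
\emph{Mathematics of Computation}, 77:1559--1583, 2008.

\bibitem{BS}
R.~H. Byrd and R.~B. Schnabel.
Continuity of the null space basis and constrained optimization.
\emph{Mathematical Programming}, 35:32--41, 1986.

\bibitem{CGT}
J.~Cheeger, M.~Gromov, and M.~Taylor.
Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds.
\emph{Journal of Differential Geometry}, 17:15--53, 1982.

\bibitem{Demmel}
J.~Demmel.
The probability that a numerical analysis problem is difficult.
\emph{Mathematics of Computation}, 50:449--480, 1988.

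\bibitem{Dewaele}
N.~Dewaele.
Which variables of a numerical problem cause ill-conditioning?
arXiv:2503.20437, 2025.

\bibitem{DV}
N.~Dewaele and N.~Vannieuwenhoven.
Which constraints of a numerical problem cause ill-conditioning?
arXiv:2305.11547, 2023.

\bibitem{DLS}
N.~Dym, H.~Lawrence, and J.~W. Siegel.
Equivariant frames and the impossibility of continuous canonicalization.
arXiv:2402.16077, 2024.

\bibitem{FT}
J.~Friedman and J.-P. Tillich.
Laplacian eigenvalues and distances between subsets of a manifold.
\emph{Journal of Differential Geometry}, 56:285--299, 2000.

\bibitem{Gonzalez}
F.~B. Gonzalez.
A Paley--Wiener theorem for central functions on compact Lie groups.
\emph{Contemporary Mathematics}, 278:131--136, 2001.

\bibitem{GTZ}
S.~A. Goreinov, E.~E. Tyrtyshnikov, and N.~L. Zamarashkin.
A theory of pseudoskeleton approximations.
\emph{Linear Algebra and its Applications}, 261:1--21, 1997.

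\bibitem{Gromov}
M.~Gromov.
Isoperimetry of waists and concentration of maps.
\emph{Geometric and Functional Analysis}, 13:178--215, 2003.

\bibitem{GM}
M.~Gromov and V.~D. Milman.
A topological application of the isoperimetric inequality.
\emph{American Journal of Mathematics}, 105:843--854, 1983.

\bibitem{GE}
M.~Gu and S.~C. Eisenstat.
Efficient algorithms for computing a strong rank-revealing QR factorization.
\emph{SIAM Journal on Scientific Computing}, 17:848--869, 1996.

\bibitem{Helgason}
S.~Helgason.
\emph{Groups and Geometric Analysis}, Chapter V, Theorem 4.1.
Academic Press, 1984.

\bibitem{Li}
R.-C. Li.
New perturbation bounds for the unitary polar factor.
\emph{SIAM Journal on Matrix Analysis and Applications}, 16:327--332, 1995.

\bibitem{OV}
F.~Otto and C.~Villani.
Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality.
\emph{Journal of Functional Analysis}, 173:361--400, 2000.

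\bibitem{Smale}
S.~Smale.
On the topology of algorithms, I.
\emph{Journal of Complexity}, 3:81--89, 1987.

\bibitem{SS}
G.~W. Stewart and J.-g. Sun.
\emph{Matrix Perturbation Theory}.
Academic Press, 1990.

\bibitem{Strichartz}
R.~S. Strichartz.
The explicit Fourier decomposition of $L^2(SO(n)/SO(n-m))$.
\emph{Canadian Journal of Mathematics}, 27:294--310, 1975.

\bibitem{TL}
Z.~Teng and R.-C. Li.
Variations of orthonormal basis matrices of subspaces.
arXiv:2304.00304, 2023.

\end{thebibliography}

\end{document}
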